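# The Rate of Wedgelet Support Vector Machines with ℓ₁ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rate of convergence of the ℓ₁ penalized support vector machine built from wedgelets, for bounded label noise and a decision boundary of smoothness $1<s\le2$. If the wedgelets are normalized in $L_2$, the exponent is $1/2$ for every $s$, and not the minimax exponent $s/(s+1)$ on which Tarigan and van de Geer speculated. The best $L_q$ normalization, $q\ge 2$, is $q=4$, with exponent $3s/(4s+2)$. We also show that, in the $L_2$ normalization, the ℓ₁ norm needed to approximate a curved edge within $\epsilon$ is of order $\log\log(1/\epsilon)$.

*AMS subject classifications.* Primary 62G20, secondary 62H30, 41A25.
*Key words and phrases.* Binary classification, boundary fragment, discrepancy, hinge loss, wedgelets.

## 1 Introduction

Consider a feature $X\in[0,1)^2$ with law $Q$ and a label $Y\in\{-1,+1\}$, with joint law $P$. Put $\eta(x)=P(Y=1|X=x)$ and $b=|2\eta-1|$. A function $f$ predicts the label $\operatorname{sign}f(X)$, where $\operatorname{sign}0=+1$. The best predictor is Bayes rule $f^*=\operatorname{sign}(2\eta-1)$. Given $n$ independent copies of $(X,Y)$, the support vector machine (SVM) loss and its mean are

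$$R_n(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+,\qquad R(f)=\mathbb ER_n(f).$$

We work with functions bounded by one, on which this loss is linear. The SVM excess risk and the prediction error excess risk are then

$$\mathcal E(f)=R(f)-R(f^*)=\int b\,|f-f^*|\,dQ,\qquad \mathcal E_0(f)=\int_{\operatorname{sign}f\ne f^*}b\,dQ\le\mathcal E(f).$$

Tarigan and van de Geer (2004) minimize $R_n(\sum\alpha_k\psi_k)+\lambda\sum|\alpha_k|$ over a bounded class, where $\|\psi_k\|_2\le1$ and $\lambda\asymp\sqrt{\log n/n}$. Their oracle inequality needs a compatibility condition on the system $\{\psi_k\}$. In their Subsection 3.2.3 they consider the wedgelets of Donoho (1999), which approximate a boundary of smoothness $s$ within $N^{-s}$ using $N$ terms. They observe that if their conditions held for wedgelets, the estimator would have the minimax exponent of Mammen and Tsybakov (1999). For $b$ bounded away from zero, this exponent is $s/(s+1)$. They leave this as a speculation.

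We ask what the rate really is, and how it depends on the normalization of the wedgelets. The normalization is irrelevant when one counts terms, but it determines the ℓ₁ penalty.

For a half-open dyadic square $S$ and a closed half-plane $H$, define the wedgelet

$$\chi_{S,H}=1_{S\cap H}-1_{S\setminus H}.$$

The indicator of $S$ is a wedgelet, and that of the wedge $S\cap H$ is the average of two wedgelets. An *expansion* is a finite sum $f=\sum_ka_k\chi_{S_k,H_k}$. We write $\ell_k$ for the side of $S_k$. Penalties are attached to expansions, and one function can have many expansions. If the wedgelets are scaled to unit $L_q$ norm, the ℓ₁ norm of the coefficients is

$$I_q(f)=\sum_k|a_k|\,\ell_k^{2/q}.$$

The requirement $\|\psi_k\|_2\le1$ allows all $2\le q\le\infty$. We show that with the best choice of $\lambda$, the penalty $\lambda I_q$ gives the rate $n^{-\rho}$ up to logarithms, where

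$$\rho=\rho(s,q)=\frac{s\,\min(3/4,\ 1-1/q)}{s+1-2/q}.\tag{1}$$

This equals $1/2$ at $q=2$. It is largest at $q=4$, where it is still below $s/(s+1)$. For $s=2$ the three exponents are $1/2$, $3/5$ and $2/3$.

Later oracle inequalities for the ℓ₁ penalized SVM include Tarigan and van de Geer (2006), Wegkamp and Yuan (2011) and Alquier, Cottet and Lecué (2019). Their sparse rates rest on conditions on the design. Rastogi, Bubba, Helin and Ratti (2026) treat ℓ₁ regularization with shearlets in inverse problems. For least squares, Dalalyan, Hebiri and Lederer (2017) and Zhang, Wainwright and Jordan (2017) construct special designs on which the Lasso cannot improve on $n^{-1/2}$. We know of no earlier lower bound for wedgelets, and of no result on their ℓ₁ approximation or best normalization.

Three ideas in our proofs come from elsewhere. That correlated systems admit small penalties is known from Blanchard, Lugosi and Vayatis (2003), van de Geer and Lederer (2013) and the projection argument of Dalalyan et al. (2017). Counting only the cells that an edge crosses is the jittered sampling argument of discrepancy theory (Beck and Chen (1987)). Bounding the ℓ₁ norm of a ridge expansion by Radon inversion is familiar from neural networks (Ongie, Willett, Soudry and Srebro (2020), Mao, Siegel and Xu (2024)).

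Section 2 states the conditions and theorems. Section 3 computes the ℓ₁ cost of an edge. Section 4 gives the example behind the worst case lower bounds, and Section 5 completes the proofs.

## 2 Conditions and main theorems

Fix $0<h<1$ and $1<s\le2$.

**Condition A.** *We have $b\ge h$ everywhere.*

**Condition B.** *$Q$ is Lebesgue measure, and $f^*(u,v)=+1$ exactly when $v\le g(u)$. The function $g:[0,1]\to[1/4,3/4]$ satisfies $|g'|\le1$ and $|g'(u)-g'(\tilde u)|\le|u-\tilde u|^{s-1}$.*

Let $\mathcal P$ be the class of distributions satisfying both conditions. We call the boundary *curved* if Condition B holds with $s=2$, and $g$ is twice continuously differentiable and not affine.

The first theorem is deterministic. Let

$$\Lambda_q(\epsilon)=\inf\{I_q(f):\ \|f-f^*\|_1\le\epsilon\}.$$

**Theorem 2.1** *For every curved boundary, as $\epsilon\downarrow0$,*

$$\Lambda_2(\epsilon)\asymp\log\log(1/\epsilon),\qquad\Lambda_q(\epsilon)\asymp\epsilon^{-(1/2-1/q)}\quad(2<q\le\infty).$$

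**Remark 2.1** In an orthonormal basis, an $N$ term squared error of order $N^{-2}$ forces the coefficients to be summable. Wedgelets have this $N$ term error, yet $\Lambda_2$ is unbounded for every curved edge.

We now define the estimator. Put $\gamma_n=\log n/n$, and call a dyadic side $\ell$ *admissible* if $\sqrt{\gamma_n}\le\ell\le1$. For $q=2$ this is the sup-norm condition that Tarigan and van de Geer (2004) impose on the system. Let $\mathcal F_n$ consist of the expansions with admissible sides and $\|f\|_\infty\le1$. It is convenient to allow a general price $\pi(\ell)>0$ for each admissible side, and to put

$$\operatorname{pen}(f)=\sum_k|a_k|\,\pi(\ell_k).$$

**Condition C.** *We have $\pi(1)\le1/2$ and $\pi(\ell)\ge\pi(1)\,\ell$.*

With $\lambda=\pi(1)$, the second requirement says that the rescaled wedgelets have $L_2$ norm at most one, with equality for the largest ones. Condition C is assumed throughout. It covers $\operatorname{pen}=\lambda I_q$ for $0<\lambda\le1/2$ and $2\le q\le\infty$.

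The estimator $\hat f_n$ is any member of $\mathcal F_n$ with

$$R_n(\hat f_n)+\operatorname{pen}(\hat f_n)\le\inf_{f\in\mathcal F_n}\{R_n(f)+\operatorname{pen}(f)\}+\frac1n\min_\ell\pi(\ell).\tag{2}$$

The last term only serves to guarantee existence.

The next theorem shows that the critical price is $\gamma_n^{3/4}\sqrt\ell$, up to a logarithm. Apart from logarithms, this is $k^{1/4}/n$ for a square containing $k=n\ell^2$ observations. The usual bound on the noise of a single wedgelet is $k^{1/2}/n$, whereas $k^{1/4}$ is the order of the discrepancy of half-planes (Alexander (1990)). Define

$$\mu=\min_\ell\frac{\pi(\ell)}{\gamma_n^{3/4}\sqrt\ell}.$$

**Theorem 2.2** *Let $P\in\mathcal P$.*

*(i) There are $c_0\ge1$ and $n_0$, depending only on $h$, such that for $n\ge n_0$ and $\mu\ge c_0$, with probability at least $1-1/n$,*

$$\mathcal E(\hat f_n)+\operatorname{pen}(\hat f_n)\le3\inf_{f\in\mathcal F_n}\{\mathcal E(f)+\operatorname{pen}(f)\}+\frac2n.$$

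*(ii) Suppose $P(Y\ne f^*(X))>0$, and let $\delta>0$. With probability tending to one, $\mathcal E_0(\hat f_n)\ge n^{-\delta}$ simultaneously for all prices with $\mu\le(\log n)^{-7/8}$.*

For $\operatorname{pen}=\lambda I_q$, the minimum defining $\mu$ is attained at the largest side if $q\ge4$, and at the smallest if $q\le4$. Hence

$$\frac{\lambda}{\lambda_{n,q}}\le\mu\le\frac{2\lambda}{\lambda_{n,q}},\qquad\text{where }\lambda_{n,q}=\gamma_n^{\min(3/4,\,1-1/q)}.\tag{3}$$

**Theorem 2.3** *Let $2\le q\le\infty$, let $\rho$ be given by (1), and let $n$ be sufficiently large.*

*(i) For $\operatorname{pen}=c\lambda_{n,q}I_q$ with fixed $c\ge c_0$, there is a constant $C$ such that*

$$C^{-1}\gamma_n^\rho\le\sup_{\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\le\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f_n)\le C\gamma_n^\rho\times\begin{cases}\log\log n,&q=2,\\1,&q>2.\end{cases}$$

*(ii) For $\operatorname{pen}=\lambda I_q$ with any $0<\lambda\le1/2$, we have $\sup_{\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\ge\gamma_n^\rho/\log^2n$.*

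*(iii) For any price satisfying Condition C, we have $\sup_{\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\ge\gamma_n^{\rho(s,4)}/\log^2n$.*

The unfavourable distribution in Theorem 2.3 changes with $n$ and with the price. The last theorem shows that every fixed curved boundary is equally unfavourable for the SVM excess risk, even if $\lambda$ is chosen with knowledge of the data and of $P$. Write $\hat f_{n,\lambda}$ for the estimator with penalty $\lambda I_q$.

**Theorem 2.4** *Suppose that Condition A holds, the boundary is curved, and $P(Y\ne f^*(X))>0$. Let $\rho=\rho(2,q)$ and $\delta>0$. Then*

$$\inf_{0<\lambda\le1/2}\mathcal E(\hat f_{n,\lambda})\ge n^{-\rho-\delta}$$

*with probability tending to one. For $q>2$ this holds as $n\to\infty$, and for $q=2$ along a deterministic subsequence.*

**Remark 2.2** The lower bound in Theorem 2.3(i) holds for every $c\ge1$, and for every subsystem containing the wedgelet that bisects the unit square horizontally (see Section 4). It therefore applies to Donoho's finite set of edges, and to systems of at most $n$ functions as required by Tarigan and van de Geer (2004).

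**Remark 2.3** We do not know whether the subsequence in Theorem 2.4 is needed. We make no claim for unbounded classes or for prices violating Condition C. One could also normalize the indicator of each wedge by its own $L_2$ norm. For that variant we prove the $\log\log$ law (Remark 3.1) and a lower bound with exponent $1/2$ for noiseless labels (Remark 5.1), but not the other statements.

From now on $p=2/q$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(Q)$. The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\epsilon$ or the price.

## 3 The ℓ₁ cost of an edge

### 3.1 Upper bounds

**Lemma 3.1** *Assume Condition B. For $w=2^{-k}$, $k\ge2$, there is an expansion $f_w$ with values $\pm1$ and sides at least $w$, such that $\|f_w-f^*\|_1\le4w^s$ and*

$$I_q(f_w)\le Cw^{p-1}\quad(q>2),\qquad I_q(f_w)\le C\log\log(1/w)\quad(q=2).$$

**Proof.** For any dyadic $w\le1$, define a function $f_w$ on each dyadic square of side $w$ as follows. If the square misses the graph of $g$, put $f_w=f^*$. Otherwise take the wedgelet that equals $+1$ below the tangent at a point of the graph in that square. Then $f_w=f^*$ wherever $|v-g(u)|>w^s$, which gives the $L_1$ bound.

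For $q>2$, merge the squares that miss the graph into maximal dyadic squares, as in Donoho (1999). This leaves at most $C/\ell$ squares of each side $\ell\ge w$. The cost is at most $C\sum_{\ell\ge w}\ell^{p-1}\le Cw^{p-1}$.

For $q=2$ we use another expansion of the same function, one that skips most scales. Put $k_0=k$, $k_{j+1}=\lfloor k_j/s\rfloor$ and $w_j=2^{-k_j}$. We reach $k_m=0$ with $m\le C\log k$, and $w_{j+1}^s\le4w_j$ for all $j$.

The difference $f_{w_j}-f_{w_{j+1}}$ vanishes where $|v-g(u)|>4w_j$. It is therefore supported on at most $C/w_j$ squares of side $w_j$. On each of them it is a difference of two wedgelets, so its total cost is at most $C$. Since $f_{w_m}$ is a single wedgelet, summing over $j<m$ finishes the proof. □

### 3.2 Lower bounds

For a curved boundary, choose an interval $J$ on which $|g''|\ge c$. For $0<t\le1/4$ let

$$\varphi_t(u,v)=t^{-1}f^*(u,v)\,1\{u\in J,\ |v-g(u)|\le t\}.$$

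**Lemma 3.2** *For every wedgelet $\chi$ of side $\ell$,*

$$|\langle\varphi_t,\chi\rangle|\le C\min(\ell^2/t,\ \ell,\ \sqrt t).$$

**Proof.** It suffices to treat the indicator of $W=S\cap H$. The first bound follows from $|\varphi_t|\le1/t$.

Put $\Delta(z)=(1-|z|/t)_+$. For $u\in J$, the function $\varphi_t(u,\cdot)$ is almost everywhere the derivative of $\Delta(\cdot-g(u))$. If $v_-(u)\le v_+(u)$ are the ends of the vertical section of $W$, then

$$\langle\varphi_t,1_W\rangle=\int\big[\Delta(v_+(u)-g(u))-\Delta(v_-(u)-g(u))\big]\,du,$$

where $u$ ranges over a subinterval of $J$ of length at most $\ell$. This gives the second bound.

The points $(u,v_\pm(u))$ lie on at most three lines. Since $|g''|\ge c$ on $J$, the set $\{u\in J:|L(u)-g(u)|\le t\}$ has measure at most $C\sqrt t$ for every affine $L$. This gives the third bound. □

**Proof of Theorem 2.1.** Lemma 3.1 gives the upper bounds. Suppose now that $\|f-f^*\|_1\le\epsilon$. Since $\langle\varphi_t,f^*\rangle=2|J|$, we have

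$$\langle\varphi_t,f\rangle\ge|J|\qquad\text{for }\epsilon/|J|\le t\le1/4.\tag{4}$$

For $q>2$, take $t=\epsilon/|J|$. As $\min(\ell,\sqrt t)\le\ell^pt^{(1-p)/2}$, Lemma 3.2 yields $|J|\le Ct^{(1-p)/2}I_q(f)$, as required.

For $q=2$, take $t_j=2^{-2^j}$, $j=1,\dots,m$, where $m$ is the largest index with $t_m\ge\epsilon/|J|$. Thus $m\asymp\log\log(1/\epsilon)$. For each $\ell$, at most one $t_j$ lies in $(\ell^2,\ell)$. Comparing the other terms with geometric series gives

$$\sum_j\min(\ell^2/t_j,\ \ell,\ \sqrt{t_j})\le5\ell.$$

Adding the inequalities (4) for $t_1,\dots,t_m$, we obtain $m|J|\le CI_2(f)$. □

**Remark 3.1** The $\log\log$ law also holds for the system $1_W/|W|^{1/2}$, $W=S\cap H$. The upper bound is immediate. For the lower bound, shrink $J$ so that also $|g'|\ge c$ on $J$. Let $a\le a'$ be the sides of the axis-parallel bounding box of $W$, so that $|W|\ge aa'/2$.

If $t\le a$, the support of $\varphi_t$ meets the box over a set of $u$ of length at most $Ca$. The proof of Lemma 3.2 then gives $|\langle\varphi_t,1_W\rangle|\le C\min(a,\sqrt t)$. If $t>a$, the intersection has area at most $Ca\min(a',t)$, which gives the bound $Ca\min(1,a'/t)$. The sum over the $t_j$ is at most $Ca(1+\log(a'/a))\le C|W|^{1/2}$, and we conclude as before.

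## 4 An example: a boundary with small bumps

We show that the estimator misclassifies small bumps on a straight boundary, even when the labels carry no noise. Write

$$D(f)=\gamma_n^{3/4}\sum_k|a_k|\sqrt{\ell_k},$$

so that $D\le\operatorname{pen}/\mu$. We borrow one fact from Lemma 5.1(i) below. For $P\in\mathcal P$ with $Y=f^*(X)$, with probability at least $1-1/n$,

$$\mathcal E(f)\le2R_n(f)+2c_1D(f)\qquad\text{for all }f\in\mathcal F_n,\tag{5}$$

where $c_1$ depends only on $h$.

**Lemma 4.1** *Suppose $\tau=\max(1,1/\mu)\le\log n$. Let $w$ satisfy $w^s\ge n^{-2/3}$, $w\le n^{-1/10}$ and*

$$w^s\min(\ell,w)\le\pi(\ell)\qquad\text{for all admissible }\ell.\tag{6}$$

*Then $\sup_{\mathcal P}\mathbb E\,\mathcal E_0(\hat f_n)\ge cw^s/\tau$ for all large $n$.*

**Proof.** Put $c_2=52+106c_1$ and $K=\lceil2(c_2+6)\tau\rceil$. Decrease $w$ by a factor of at most two so that $1/(Kw)$ is an integer. Fix a smooth $\beta:\mathbf R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/3,2/3]$. Let

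$$g(u)=\frac12+\epsilon\sum_j\beta\Big(\frac{u-jKw}{w}\Big),\qquad\epsilon=c_3w^s,$$

where the constant $c_3\le1/1000$ is small enough for Condition B. Take $Y=f^*(X)$.

Let $T$ be the strip $1/2<v<1/2+\epsilon$, and let $B$ be the part of $T$ over the middle thirds of the bumps. Then $f^*=1$ on $B$ and $|B|=\epsilon/(3K)$. For large $n$ we have $|B|\ge\gamma_n^{3/4}\ge1/n$.

Let $f_0$ be the wedgelet of side one that equals $+1$ on $\{v\le1/2\}$. Then $R(f_0)\le6|B|$. By the inequalities of Markov and Bernstein, with probability at least $1/3$ we have (5), $R_n(f_0)\le12|B|$, and

$$Q_n(S)\le2\ell/3\quad\text{for all dyadic squares of admissible side }\ell\le1/2,$$

where $Q_n$ is the empirical law of the $X_i$. We work on this event.

Let $A$ be the sum of the $|a_k|$ over the terms of $\hat f_n$ of side one, and let $V$ be the penalty of the other terms. Comparison with $f_0$ in (2) gives

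$$R_n(\hat f_n)+\pi(1)A+V\le13|B|+\pi(1).$$

On the other hand, Condition C implies

$$\pi(1)\big(1-R_n(\hat f_n)\big)\le\pi(1)\int|\hat f_n|\,dQ_n\le\pi(1)A+\tfrac23V.$$

Since $\pi(1)\le1/2$, these two inequalities yield

$$R_n(\hat f_n)\le26|B|,\qquad V\le39|B|,\qquad A\le1+13|B|/\pi(1).\tag{7}$$

Therefore $D(\hat f_n)\le\gamma_n^{3/4}A+\tau V\le53\tau|B|$, and (5) gives $\mathcal E(\hat f_n)\le c_2\tau|B|$.

Now let $\varphi=1_B-(3K)^{-1}1_T$. Along each horizontal line, $\varphi$ is periodic with mean zero, and its integral over an interval of length at most $\ell$ is at most $\min(\ell,w)$ in absolute value. Hence $|\langle\varphi,\chi\rangle|\le2\epsilon\min(\ell,w)$ for a wedgelet $\chi$ of side $\ell$. By (6) and (7),

$$\langle\varphi,\hat f_n\rangle\le2\epsilon w+\frac{52}{500}|B|\le\frac{|B|}4$$

for large $n$, because $2\epsilon w=6Kw|B|=o(|B|)$. Also $\int_T(1+\hat f_n)\le\mathcal E(\hat f_n)+6|B|$. It follows that

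$$\int_B(1+\hat f_n)=\langle\varphi,\hat f_n\rangle+\frac1{3K}\int_T(1+\hat f_n)\le\frac{|B|}4+\frac{|B|}6<\frac{|B|}2.$$

The integrand on the left is nonnegative, so $\hat f_n<0$ on at least half of $B$. Thus $\mathcal E_0(\hat f_n)\ge|B|/2\ge cw^s/\tau$. □

## 5 Proof of Theorems 2.2–2.4

Let $N\le n$ be an integer and $r=1/N$. Cut the region below the graph of $g$ into $N^2$ cells, according to the values of $\lfloor Nu\rfloor$ and $\lfloor Nv/g(u)\rfloor$. Cut the region above it in the same way, using $(v-g(u))/(1-g(u))$. Each cell has area between $r^2/4$ and $r^2$ and diameter at most $3r$, and $f^*$ is constant on it.

Let $\Pi f$ be the function equal to $\int_Gbf/\int_Gb$ on each cell $G$. Define

$$Z(f)=\frac1n\sum_iY_i(f-\Pi f)(X_i),\qquad m_G=\frac{\sum_{X_i\in G}Y_if^*(X_i)}{n\int_Gb}.$$

For $\|f\|_\infty\le1$ we have $1-ff^*=|f-f^*|$, and so

$$\mathcal E_n(f):=R_n(f)-R_n(f^*)=\sum_Gm_G\int_Gb\,|f-f^*|-Z(f).\tag{8}$$

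The first term will be compared with $\mathcal E(f)$. Only the second has to be dominated by the penalty, and for one wedgelet it involves only the cells crossed by its edges.

**Lemma 5.1** *Let $P\in\mathcal P$.*

*(i) There are $c_1\ge1$ and $n_0$, depending only on $h$, such that for $n\ge n_0$, with probability at least $1-1/n$,*

$$|\mathcal E_n(f)-\mathcal E(f)|\le\tfrac12\mathcal E(f)+c_1D(f)\qquad\text{for all }f\in\mathcal F_n.$$

*(ii) Let $0<\delta\le1/10$ and $N=\lceil n^{1/2+\delta}\rceil$. There is $C=C(h,\delta)$ such that, with probability tending to one, no cell contains more than $C$ observations, and for all $f\in\mathcal F_n$,*

$$|Z(f)|\le\frac{CD(f)}{\log n},\qquad|\mathcal E_n(f)|\le Cn^{2\delta}\mathcal E(f)+\frac{CD(f)}{\log n}.$$

**Proof.** We first reduce to finitely many wedgelets. Round the angle and the offset of $H$ to a grid of mesh $n^{-3}$. This changes $\chi_{S,H}$ only inside one of $O(n^6)$ fixed strips of area $O(n^{-3})$. With probability $1-O(n^{-4})$, none of these strips contains five observations. Moreover, $\Pi\chi_{S,H}$ changes by at most $Cn^{-3}/r^2\le C/n$ at every point. Thus rounding changes $Z(\chi_{S,H})$ by at most $C/n$. There are $O(n^7)$ rounded wedgelets of admissible side.

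For a wedgelet $\chi$ of side $\ell$, the function $\chi-\Pi\chi$ is bounded by two. It vanishes at distance more than $3r$ from the at most five segments on which $\chi$ jumps, so its support has area at most $Cr(\ell+r)$. Since $\mathbb E(Y|X)=bf^*$ and $f^*$ is constant on cells, $\mathbb EZ(\chi)=0$. Bernstein's inequality and a union bound show that, with probability $1-O(n^{-4})$,

$$|Z(\chi)|\le C\big(\sqrt{r(\ell+r)\gamma_n}+\gamma_n\big)\tag{9}$$

for all wedgelets of admissible side.

For (i), take $r$ between $L\sqrt{\gamma_n}$ and $2L\sqrt{\gamma_n}$. Bernstein's inequality gives $\mathbb P(|m_G-1|>1/2)\le2\exp(-cnh^2r^2)$. If $L=L(h)$ is large, all $m_G$ therefore lie in $[1/2,3/2]$ with probability $1-O(n^{-2})$. Since $\ell\ge\sqrt{\gamma_n}$, the right side of (9) is at most $c_1\gamma_n^{3/4}\sqrt\ell$. As $Z$ is linear, (8) proves (i).

For (ii), note that a set of area $a$ contains $k$ or more observations with probability at most $(na)^k$. So among polynomially many fixed sets of area $O(n^{-1-\delta/2})$, with probability tending to one none contains more than $C$ observations. This applies to the cells, and gives $|m_G|\le Cn^{2\delta}$.

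It also applies to the supports of $\chi-\Pi\chi$ for the rounded wedgelets with $\ell\le n^{-1/2+\delta/2}$. For all wedgelets of such sides we obtain

$$|Z(\chi)|\le C/n\le C\gamma_n^{3/4}\sqrt\ell/\log n.$$

For larger sides, (9) gives $|Z(\chi)|\le Cn^{-\delta/5}\gamma_n^{3/4}\sqrt\ell$. Linearity and (8) complete the proof. □

The next lemma bounds the cost of fitting all the labels.

**Lemma 5.2** *With probability tending to one, the following holds for every admissible $\ell$ and every $\zeta>0$. There is $f\in\mathcal F_n$, with all sides equal to $\ell$, such that $R_n(f)\le\zeta$ and $D(f)\le(\log n)^{4/5}$.*

**Proof.** For a smooth compactly supported $F:\mathbf R^2\to[-1,1]$, put

$$[F]^2=\int|\omega|^3|\hat F(\omega)|^2d\omega=C\iint\frac{|\nabla F(x)-\nabla F(y)|^2}{|x-y|^3}\,dx\,dy.\tag{10}$$

Let $e_\theta=(\cos\theta,\sin\theta)$, with $\theta$ ranging over a half circle. Fourier inversion in polar coordinates gives

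$$F(x)=\int G_\theta(x\cdot e_\theta)\,d\theta,\qquad G_\theta(t)=C\int_{\mathbf R}|z|\,\hat F(ze_\theta)e^{izt}dz.$$

The derivative $G'_\theta(t)$ is bounded and continuous in $(\theta,t)$. By Plancherel's identity, $\iint|G_\theta'(t)|^2dt\,d\theta=C[F]^2$.

Let $S$ have side $\ell$, and put $t_\theta=\inf_{x\in S}x\cdot e_\theta$. There is a constant $a_S$ such that for $x\in S$,

$$F(x)=a_S+\int\!\!\int_{t_\theta}^{t_\theta+2\ell}G_\theta'(t)\,1\{x\cdot e_\theta\ge t\}\,dt\,d\theta.$$

By the Cauchy–Schwarz inequality, the integral of $|G'_\theta(t)|$ over this range is at most $C\sqrt\ell\,[F]$. Hence also $|a_S|\le1+C\sqrt\ell\,[F]$. Riemann sums of the double integral converge uniformly in $x\in S$. So $F1_S$ is a uniform limit of wedgelet expansions on $S$ with

$$\sum|a_k|\le1+C\sqrt\ell\,[F].\tag{11}$$

Let $d_i$ be half the distance from $X_i$ to the nearest other observation. Fix a smooth $\beta:\mathbf R^2\to[0,1]$, supported in the open unit disc, with $\beta(0)=1$. For each dyadic square $S$ of side $\ell$ put

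$$F_S(x)=\sum_{X_i\in S}Y_i\,\beta\big((x-X_i)/d_i\big).$$

The terms have disjoint supports, so at most two of them contribute to any pair $(x,y)$ in (10). By scaling, $[F_S]^2\le C\sum_{X_i\in S}1/d_i$.

The function $\sum_SF_S1_S$ is bounded by one and equals $Y_i$ at $X_i$. Approximate it uniformly using (11), and shrink the approximant slightly so that it too is bounded by one. This gives $f\in\mathcal F_n$ with $R_n(f)\le\zeta$. Summing (11) over the $\ell^{-2}$ squares and using the Cauchy–Schwarz inequality, we find

$$D(f)\le\gamma_n^{3/4}\Big(\ell^{-3/2}+C\Big(\sum_i1/d_i\Big)^{1/2}\Big).$$

Here $\gamma_n^{3/4}\ell^{-3/2}\le1$. Finally, $\mathbb P(d_i<t)\le Cnt^2$ implies $\mathbb E(1/d_i)\le C\sqrt n$. The bound on $D(f)$ is therefore $O_{\mathbb P}((\log n)^{3/4})$, uniformly in $\ell$ and $\zeta$. □

**Proof of Theorem 2.2.** For (i), take $c_0=2c_1$, so that $c_1D\le\operatorname{pen}/2$. By (2) and Lemma 5.1(i), every $f\in\mathcal F_n$ satisfies

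$$\tfrac12\big(\mathcal E(\hat f_n)+\operatorname{pen}(\hat f_n)\big)\le\tfrac32\big(\mathcal E(f)+\operatorname{pen}(f)\big)+1/n.$$

For (ii), apply Lemma 5.2 at a side attaining the minimum in the definition of $\mu$. The expansions it provides have $\operatorname{pen}=\mu D$. The tolerance in (2) is at most $\mu$, so

$$R_n(\hat f_n)+\mu D(\hat f_n)\le2\mu(\log n)^{4/5}.$$

If $\mu\le(\log n)^{-7/8}$, it follows that $R_n(\hat f_n)=o(1)$ and $D(\hat f_n)=o(\log n)$, uniformly in the price. With the cells of Lemma 5.1(ii), we obtain

$$R_n(\Pi\hat f_n)=R_n(\hat f_n)+Z(\hat f_n)=o(1).$$

So $Y_i\,\Pi\hat f_n(X_i)>1/2$ for all but $o(n)$ indices $i$.

With probability tending to one, at least $cn$ observations have $Y_i\ne f^*(X_i)$. Each cell holds at most $C$ observations, so $f^*\Pi\hat f_n<-1/2$ on at least $cn$ cells. On such a cell $G$, the bound $|\hat f_n|\le1$ forces

$$\int_{G\cap\{f^*\hat f_n<0\}}b\ \ge\ \frac12\int_Gb\ \ge\ \frac{hr^2}8.$$

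Hence $\mathcal E_0(\hat f_n)\ge cn^{-2\delta}$. As $\delta$ can be taken arbitrarily small, (ii) follows. □

**Proof of Theorem 2.3.** For the upper bound, insert $f_w$ of Lemma 3.1 into Theorem 2.2(i), with $w\asymp\lambda_{n,q}^{1/(s+1-p)}$. This side is admissible for large $n$ because $s>1$. Both $w^s$ and $\lambda_{n,q}w^{p-1}$ are of order $\gamma_n^\rho$. The exceptional event contributes at most $2/n$.

For the lower bounds, note that $3/8\le\rho\le3/5$. If $\mu\le(\log n)^{-7/8}$, apply Theorem 2.2(ii) with $g\equiv1/2$, $b\equiv h$ and $\delta=1/4$. Otherwise $\tau\le(\log n)^{7/8}$, and we use Lemma 4.1.

For $\operatorname{pen}=\lambda I_q$, define $w$ by $w^{s+1-p}=\lambda_{n,q}/(2\tau)$. By (3), this quantity is at most $\lambda$. Since $\min(\ell,w)\le\ell^pw^{1-p}$, condition (6) holds. The other requirements on $w$ hold for large $n$. The lemma gives the lower bound $c\gamma_n^\rho/\tau^2$. This proves (ii), and also (i), where $\tau=1$.

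For a general price, take $w^{s+1/2}=\gamma_n^{3/4}/\tau$. Then (6) follows from $\min(\ell,w)\le\sqrt{\ell w}$, and we obtain (iii). □

**Proof of Theorem 2.4.** We prove the statement with $3\delta$ in place of $\delta$, where $0<\delta\le1/10$. Let $f_n\in\mathcal F_n$ be nonrandom. With probability tending to one, the conclusions of Lemma 5.1(ii) and Theorem 2.2(ii) hold, and by Markov's inequality $\mathcal E_n(f_n)\le\|f_n-f^*\|_1\log n$. We work on this event.

Suppose that for some $\lambda$, the estimator $\hat f=\hat f_{n,\lambda}$ satisfies

$$\mathcal E(\hat f)\le n^{-\rho-3\delta}.\tag{12}$$

By Theorem 2.2(ii), $\mu>(\log n)^{-7/8}$. Consequently $D(\hat f)/\log n\le(\log n)^{-1/8}\lambda I_q(\hat f)$, and (3) gives $\lambda\ge\lambda_{n,q}/\log n$ for large $n$. From (2),

$$\lambda I_q(\hat f)\le\lambda I_q(f_n)+\mathcal E_n(f_n)-\mathcal E_n(\hat f)+\lambda/n.$$

Bounding $\mathcal E_n(\hat f)$ by Lemma 5.1(ii) and dividing by $\lambda$, we arrive at

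$$\big(1-C(\log n)^{-1/8}\big)I_q(\hat f)\le I_q(f_n)+\frac{C\log^2n}{\lambda_{n,q}}\big(\|f_n-f^*\|_1+n^{-\rho-\delta}\big)+\frac1n.\tag{13}$$

Let $q>2$, and take $f_n=f_w$ with $w\asymp n^{-\rho/2}$. Since $\lambda_{n,q}\ge n^{-\rho(3-p)/2}$, inequality (13) gives $I_q(\hat f)\le Cn^{\rho(1-p)/2}\log^2n$. But (12), Condition A and Theorem 2.1 give $I_q(\hat f)\ge cn^{(\rho+3\delta)(1-p)/2}$. For large $n$ this is a contradiction.

Let $q=2$, so that $\rho=1/2$, and define

$$M_n=\inf\{I_2(f):\ f\in\mathcal F_n,\ \mathcal E(f)\le n^{-1/2-3\delta}\}.$$

By Theorem 2.1 and Lemma 3.1, $M_n\asymp\log\log n$. Start from a large $n_1$ and put $n_{k+1}=\lceil n_k^{1+\delta}\rceil$. Then $M_{n_k}\asymp k$. Hence there is $c_4>0$ such that

$$M_{n_{k+1}}\ge M_{n_k}+c_4\tag{14}$$

for infinitely many $k$. For these $k$ let $n=n_{k+1}$. Choose $f_n\in\mathcal F_{n_k}\subset\mathcal F_n$ with $I_2(f_n)\le M_{n_k}+1/k$ and

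$$\mathcal E(f_n)\le n_k^{-1/2-3\delta}\le Cn^{-1/2-\delta}.$$

Since $M_{n_k}(\log n)^{-1/8}\to0$, inequality (13) gives $I_2(\hat f)\le M_{n_k}+o(1)$. But (12) implies $I_2(\hat f)\ge M_{n_{k+1}}$. This contradicts (14) for large $k$. □

**Remark 5.1** Consider the system $1_W/|W|^{1/2}$ of Remark 3.1, with ℓ₁ norm $I$, and any increasing classes of expansions bounded by one. Let the boundary be curved and $Y=f^*(X)$. Since $R_n(\hat f)\ge0$, we may replace (13) by $I(\hat f)\le I(f_n)+R_n(f_n)/\lambda+1/n$. Remark 3.1 gives $M_n\ge c\log\log n$. If $M_n$ is infinite for infinitely many $n$, then (12) is impossible for those $n$. Otherwise the last step of the proof applies. In both cases, the conclusion of Theorem 2.4 for $q=2$ holds with the infimum taken over $n^{-1/2}\le\lambda\le1/2$.
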